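\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\Tr{\mathbf{Tr}\,}
\def\dist{\operatorname{dist}}
\def\re{\operatorname{Re}}
\def\QED{~\rule[-1pt]{6pt}{6pt}\par\medskip}
\newenvironment{pf}{{\bf Proof.\ }}{\hfill\QED}

\title{\LARGE \bf Team Decision Problems with Nonconvex Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Gaussian team problems in which a quadratic cost, strictly convex in the decisions, is minimized under $M$ constraints on expected quadratic forms. Gattami proved that linear decisions are optimal when the constraints are convex. We remove the convexity assumption on the constraints. First, we show that every feasible problem has a deterministic optimal decision that is a polynomial of degree at most $\max\{1,\lfloor M/2\rfloor\}$, whatever the number of players, the dimensions and the measurements. In particular, affine decisions are optimal under any three quadratic constraints. For countably many players, the same degree gives the optimal value. Then we show that the bound is the best possible for every $M$, even if only one constraint is nonconvex. Finally, we obtain an exact polynomial time test of the achievable cost for fixed $M$, and we carry the degree bound over to partially nested dynamic teams.
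\end{abstract}

\section{Introduction}
A team is a group of players who share an objective but act on different measurements. Its specifications often involve second moments of the decisions. An upper limit on power is a convex specification. A lower limit on power, a prescribed correlation between two actuators, or a required signal to interference ratio is in general not. This paper determines the form of the optimal decisions under specifications of either kind.

Team theory goes back to Marschak \cite{marschak}. Radner \cite{radner} proved that linear decisions are optimal in unconstrained Gaussian teams with a strictly convex quadratic cost, and Ho and Chu \cite{hochu} extended this to partially nested dynamic teams. The work closest to ours is that of Gattami \cite{gattami12,gattami15}, who showed that linearity survives any finite number of \emph{convex} quadratic constraints. Indefinite constraints were treated for a single controller in \cite{gattami14}, by a semidefinite program in the covariance of the state and the control. Existence theorems for teams with one expected cost can be found in \cite{gupta,saldi}. Outside team theory, Hermite expansions have been used to bound nonlinear correlations of Gaussian variables \cite{lancaster,guo}, and to approximate the strategies of noncommunicating players by polynomials whose degree depends on the accuracy \cite{dmn}.

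The following example shows two things that go wrong without convexity.

\begin{ex}
Let $x_1,x_2$ be independent standard Gaussian variables, and let $u_i=\mu_i(x_i)$. Minimize
$$\E(u_1^2+u_2^2)\quad\text{subject to}\quad \E\, u_1u_2\geq 1 .$$
No linear decision is feasible, while $u_1=u_2=1$ is optimal.

Next let $u_i\in\R^2$, and require $\E\, u_1u_2^*=I$. Some joint covariance matrix of $x$ and $u$ satisfies this requirement. No team decision does, because $\E\, u_1u_2^*=(\E u_1)(\E u_2)^*$ has rank at most one.
\end{ex}

So linear decisions are too few, and optimization over covariance matrices is not exact when the players have no shared randomness. Even the existence of an optimal decision is unclear, since the feasible set need not be weakly closed.

We show that an optimal decision always exists among the polynomials of degree at most
\begin{equation}\label{D}
D=\max\{1,\lfloor M/2\rfloor\},
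\end{equation}
where $M$ is the number of constraints (Theorem \ref{main}). No approximation, randomization or constraint qualification is involved. We also show that no smaller degree works, for any $M$ (Theorem \ref{sharp}). To our knowledge, no finite degree bound was previously known for this problem. We then turn to computation and to dynamic teams.

\section{Notation}
The symbols below are used in all sections.\\

\begin{tabular}{lp{6.2cm}}
$\R_+$ & The interval $[0,\infty)$.\\
$A^*$ & The transpose of a real matrix $A$.\\
$|v|$ & The Euclidean norm of $v$.\\
$A\succeq0$ & $A$ is symmetric positive semidefinite.\\
$A\succ0$ & $A$ is symmetric positive definite.\\
$\E$, $\Tr$ & Expectation and trace.\\
$\cC$ & The decisions $u=(u_1,\dots,u_N)$ with $u_i=\mu_i(y_i)$, $\mu_i$ measurable, and $\E|u|^2<\infty$. Almost surely equal decisions are identified.\\
$\cP_k$ & The decisions in $\cC$ for which all $\mu_i$ are polynomials of degree at most $k$.\\
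$h_k$ & The Hermite polynomial of degree $k$, orthonormal for the standard Gaussian law.
\end{tabular}

\section{Gaussian Teams and Hermite Expansions}
This section states the problem, recalls the convex case, and records an identity linking Hermite components of different degrees.

Let $x\in\R^n$ be Gaussian with zero mean. Player $i$ measures $y_i=C_ix\in\R^{p_i}$ and chooses $u_i\in\R^{m_i}$, for $i=1,\dots,N$. Measurement noise is covered by including it in $x$. For $j=0,\dots,M$, put
\begin{equation}\label{J}
J_j(u)=\E\begin{bmatrix}x\\u\end{bmatrix}^*
\begin{bmatrix}Q_j&S_j\\S_j^*&R_j\end{bmatrix}
\begin{bmatrix}x\\u\end{bmatrix},
\end{equation}
with $Q_j$ and $R_j$ symmetric. The team problem is
\begin{equation}\label{prob}
\begin{aligned}
\min_{u\in\cC}\quad&J_0(u)\\
\text{subject to}\quad&J_j(u)\leq\gamma_j,\quad j=1,\dots,M.
\end{aligned}
\end{equation}
We always assume $R_0\succ0$. A decision with $\E|u|^2=\infty$ then has infinite cost, so nothing is lost by working in $\cC$.

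\begin{prp}[Gattami]\label{convex}
Suppose that the block matrix defining $J_0$ is positive semidefinite, $R_0\succ0$, and $R_j\succeq0$ for $j=1,\dots,M$. If (\ref{prob}) is feasible, then a linear decision is optimal.
\end{prp}
\begin{pf}
This is Theorem 2 of \cite{gattami15} and the remark after it.
\end{pf}

Writing $x$ as a linear image of a standard Gaussian vector changes only the matrices in the problem, so we may assume $\E\,xx^*=I$. The products $h_\alpha(x)=\prod_a h_{\alpha_a}(x_a)$ then form an orthonormal basis of the square integrable functions of $x$ \cite{janson}. Those with $\sum_a\alpha_a=k$ span the \emph{$k$th chaos}. It consists of the polynomials of degree at most $k$ orthogonal to all polynomials of lower degree, so it is the same in every orthonormal coordinate system.

Let $\cH_k$ be the finite dimensional space of decisions in $\cC$ with all entries in the $k$th chaos. Fix $i$, and take orthonormal coordinates whose first vectors span the row space of $C_i$. The expansion of $u_i$ contains only these first coordinates, which are linear functions of $y_i$. Hence every $u\in\cC$ has an orthogonal expansion
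$$u=\sum_{k\geq0}f_k,\qquad f_k\in\cH_k,$$
and $\cP_k=\cH_0\oplus\dots\oplus\cH_k$.

Introduce the following vectors in $\R^{M+1}$, indexed by $j=0,\dots,M$:
\begin{align*}
J(u)&=(J_j(u))_j,& c&=(\Tr Q_j)_j,\\
\ell(u)&=(2\E\,x^*S_ju)_j,& q(u)&=(\E\,u^*R_ju)_j.
\end{align*}
Different chaoses are orthogonal, and the entries of $x$ lie in the first one. Therefore
\begin{equation}\label{split}
J(u)=c+\ell(f_1)+\sum_{k\geq0}q(f_k).
\end{equation}
If all $R_j\succeq0$, deleting the terms with $k\neq1$ increases no coordinate of $J$, which explains Proposition \ref{convex}. For indefinite $R_j$ these terms cannot be deleted. We will move their contribution to low degrees instead, using a standard identity. A related comparison between degrees, for scalar measurements, is Lemma 2 of \cite{guo}.

\begin{lem}\label{lower}
Let $f\in\cH_k$ with $k\geq1$, and let $\partial_a=\partial/\partial x_a$. Then $\partial_af\in\cH_{k-1}$ and
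\begin{equation}\label{deriv}
k\,q(f)=\sum_a q(\partial_af).
\end{equation}
\end{lem}
\begin{pf}
Write $f=\sum_\alpha c_\alpha h_\alpha$ with vector coefficients $c_\alpha$. We have $\partial_ah_\alpha=\sqrt{\alpha_a}\,h_{\alpha'}$, where $\alpha'$ is $\alpha$ with its $a$th entry reduced by one. By the chain rule, a partial derivative of a polynomial in $C_ix$ is a polynomial in $C_ix$. Thus $\partial_af\in\cH_{k-1}$. For any symmetric $R$,
$$\sum_a\E(\partial_af)^*R\,\partial_af
=\sum_\alpha\sum_a\alpha_a\,c_\alpha^*Rc_\alpha=k\,\E f^*Rf,$$
which gives (\ref{deriv}).
\end{pf}

\section{Team Decision Problems with Indefinite Constraints}
We now drop all sign conditions on the constraints. The proof of the main theorem combines Lemma \ref{lower} with a result on sums of quadratic maps, Proposition \ref{maps}, which is proved in the Appendix.

\begin{thm}\label{main}
Let $R_0\succ0$, let the other matrices in (\ref{J}) be arbitrary, and let $D=\max\{1,\lfloor M/2\rfloor\}$.
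\begin{itemize}
\item[($i$)] For every $u\in\cC$ there is $\tilde u\in\cP_D$ with
$$J_0(\tilde u)\leq J_0(u),\quad J_j(\tilde u)=J_j(u),\ j=1,\dots,M.$$
\item[($ii$)] If (\ref{prob}) is feasible, then its minimum is attained by a decision in $\cP_D$.
\end{itemize}
In particular, an affine decision is optimal when $M\leq3$.
\end{thm}
\begin{pf}
Write $u=f+w$, where $f\in\cP_D$ and $w=\sum_{l>D}f_l$. If $w=0$, take $\tilde u=u$. Otherwise put $t=q(w)$. Since $R_0\succ0$, we have $t_0>0$. Define
$$W=J(\cP_D),\qquad V=W+\R_+t.$$
By (\ref{split}), $J(u)=J(f)+t\in V$.

Let $\lambda\in\R^{M+1}$ satisfy $\lambda^*t>0$. Since $t=\sum_{l>D}q(f_l)$, there is $l>D$ with $\lambda^*q(f_l)>0$. By Lemma \ref{lower}, some partial derivative $e\in\cH_{l-1}$ of $f_l$ has $\lambda^*q(e)>0$. Repeating this step, we find for each $k=0,\dots,D$ an element $e_k\in\cH_k$ with $\lambda^*q(e_k)>0$.

Also, $M+1\leq2D+2$. Proposition \ref{maps} therefore applies, with $d=M+1$ and $q_k$ the restriction of $q$ to $\cH_k$. It says that $V$ is closed and that its boundary is contained in $W$.

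The zeroth coordinate is bounded below on $V$. So there is a largest $\tau\geq0$ for which
$$z=J(u)-(\tau,0,\dots,0)\in V.$$
By maximality, $z$ is a boundary point of $V$. Hence $z=J(\tilde u)$ for some $\tilde u\in\cP_D$, which proves ($i$).

By ($i$), a feasible problem remains feasible, with the same infimum, when it is restricted to $\cP_D$. This space is finite dimensional, its feasible subset is closed, and $J_0(u)\to\infty$ as $\E|u|^2\to\infty$. The infimum is therefore attained, which proves ($ii$).
\end{pf}

{\bf Remark:} Part ($i$) preserves the constraint values exactly. Part ($ii$) thus holds, with the same proof, under any constraint $(J_1(u),\dots,J_M(u))\in\Gamma$ with $\Gamma\subset\R^M$ closed. In particular, an equality or a two-sided bound counts as one constraint.\\

Teams with countably many players are also considered in \cite{gattami15}. With nonconvex constraints their minimum need not be attained: minimize $\sum_i(1+1/i)\E u_i^2$ subject to $\E|u|^2\geq1$. The degree bound still holds.

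\begin{thm}\label{infinite}
Let the sequence $x$ and the finite dimensional vectors $y_1,y_2,\dots$ be jointly Gaussian with zero mean, and let $\E|x|^2<\infty$. Let $Q_j,S_j,R_j$ be bounded operators on square summable sequences, with $Q_j,R_j$ self-adjoint and $v^*R_0v>0$ for $v\neq0$. Then Theorem \ref{main}($i$) holds. Hence (\ref{prob}) has the same infimum over $\cP_D$ as over $\cC$, and if it is attained in $\cC$, it is attained in $\cP_D$.
\end{thm}
\begin{pf}
Let $\xi_1,\xi_2,\dots$ be an orthonormal basis of the closed linear span of the entries of $x$ and of the $y_i$. Take Hermite expansions and derivatives with respect to these independent Gaussian variables. The coefficients $c_\alpha$ are now sequences with $\sum_\alpha|c_\alpha|^2<\infty$, and the derivations of (\ref{split}) and (\ref{deriv}) apply with $c=(\E\,x^*Q_jx)_j$. All series converge absolutely, because $|q(g)|$ is bounded by a constant times $\E|g|^2$, and the identity in the proof of Lemma \ref{lower} holds for $R=I$.

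Define $w\neq0$ and $t$ as before, and fix $k\leq D$. Iterating (\ref{deriv}) gives a countable family $g_\nu\in\cH_k$ with
$$t=\sum_\nu q(g_\nu).$$
We claim that $t$ is a nonnegative combination of finitely many $q(g_\nu)$. Let $T\subset\R^{M+1}$ be the span of the $q(g_\nu)$, so that $t\in T$. If the claim fails, separation in $T$ gives a nonzero $\lambda\in T$ with $\lambda^*t\leq0$ and $\lambda^*q(g_\nu)\geq0$ for all $\nu$. Then $\lambda^*q(g_\nu)=0$ for all $\nu$, so $\lambda$ is orthogonal to $T$, a contradiction.

Let $\cH_k'$ be spanned by $f_k$ and these finitely many $g_\nu$. If $\lambda^*t>0$, then $\lambda^*q$ is positive at one of the chosen $g_\nu$. So Proposition \ref{maps} applies to $\cH_0',\dots,\cH_D'$, and we conclude as in Theorem \ref{main}($i$) with $W=J(\cH_0'\oplus\dots\oplus\cH_D')$.
\end{pf}

\section{Team Problems that Require the Full Degree}
One might expect a degree of order $\sqrt M$ to be enough. This is so if some standard Gaussian variable $\xi$ is a linear function of every $y_i$. Indeed, apart from $f_1$, (\ref{split}) depends only on the second moment matrix of $u-f_1$. By the rank bound of Barvinok and Pataki \cite{barvinok,pataki}, this matrix can be replaced by $\sum_{s=1}^rw_sw_s^*$ with $r(r+1)/2\leq M$, keeping the constraint values and not raising the cost. The decision $f_1+w_1+\sum_{s=2}^rw_sh_s(\xi)$ realizes the new matrix.

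Without common information, the degree (\ref{D}) is necessary. For $M\leq3$ this only says that constants do not suffice, as the cost $\E(u-x)^2$ with $y=x$ and vacuous constraints shows. The next theorem covers all other $M$.

\begin{thm}\label{sharp}
Let $M\geq4$ and $D=\lfloor M/2\rfloor$. There is a feasible problem (\ref{prob}) with $x\in\R^2$, $N=D+2$, $y_i\in\R$ and $u_i\in\R^2$ for which no decision in $\cP_{D-1}$ is optimal. The block matrices defining $J_0,\dots,J_{M-1}$ are positive definite, and the last constraint is $\E|u|^2\geq1$.
\end{thm}
\begin{pf}
We may assume $M=2D$, since a constraint can be repeated. We construct quadratic equations that remove the degrees $0,\dots,D-1$ one at a time, and then convert them to inequalities.

\emph{Step 1: the team.} Let $x\in\R^2$ be standard Gaussian. For $\nu=1,\dots,N$, put
$$\phi_\nu=\frac{\pi\nu}{N},\quad\omega_\nu=e^{\mathrm i\phi_\nu},\quad
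y_\nu=x_1\cos\phi_\nu+x_2\sin\phi_\nu.$$
Regard $u_\nu\in\R^2$ as a complex number, and define
$$U_j=\sum_\nu\omega_\nu^{-2j}u_\nu,\quad
\Pi=\E|U_{-1}|^2,\quad Z_j=\E\,U_0U_j.$$
There is no complex conjugation in $Z_j$. For $u\in\cP_D$, write $u_\nu=\sum_kc_{\nu k}h_k(y_\nu)$, and for integers $r$ put
$$b_k(r)=\sum_\nu c_{\nu k}\,\omega_\nu^{2r-k},\qquad a_k=b_k(0).$$
The expectation $\E\,h_k(y_\nu)h_l(y_{\nu'})$ is zero for $k\neq l$. For $k=l$ it is the $k$th power of the correlation \cite{lancaster}, that is,
$$\cos^k(\phi_\nu-\phi_{\nu'})
=2^{-k}\sum_{r=0}^k\binom kr\omega_\nu^{2r-k}\omega_{\nu'}^{k-2r}.$$
Substitution gives
\begin{align}
\E|U_j|^2&=\sum_k2^{-k}\sum_{r=0}^k\binom kr|b_k(r-j)|^2,\label{herm}\\
Z_j&=\sum_k2^{-k}\sum_{r=0}^k\binom kr b_k(r)\,b_k(k-r-j).\label{bil}
\end{align}
Moreover, $\E(x_1-\mathrm ix_2)y_\nu=\omega_\nu^{-1}$, so
\begin{equation}\label{lin}
a_1=\E(x_1-\mathrm ix_2)U_0.
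\end{equation}

By (\ref{herm}), $\Pi=0$ if and only if
$$b_k(1)=\dots=b_k(k+1)=0\quad\text{for all }k.$$
In that case only the terms with $r=0$ remain in (\ref{bil}), and $b_k(k-j)=0$ when $k>j\geq0$. Thus $\Pi=0$ implies
\begin{align}
\E|U_0|^2&=\sum_k2^{-k}|a_k|^2,\label{power}\\
Z_j&=2^{-j}a_j^2+\sum_{k<j}2^{-k}a_kb_k(k-j),\quad j\geq0.\label{tri}
\end{align}

Let $Z(u)\in\R^{2D-1}$ consist of $\re a_1$ and the real and imaginary parts of $Z_j$ for $0\leq j\leq D-1$, $j\neq1$. Also put
$$Y(u)=-\re Z_1,\qquad g(u)=2^{-D}N\,\E|u|^2-\E|U_0|^2.$$
In view of (\ref{lin}), each of $g$, $Y$, $\Pi$ and the entries of $Z$ is the expectation of a real quadratic form in $(x,u)$.

\emph{Step 2: a decision of degree $D$.} Let
$$u_\nu^\circ=N^{-1/2}\omega_\nu^D\,h_D(y_\nu).$$
Then $\E|u^\circ|^2=1$, $b_k=0$ for $k\neq D$, and
$$b_D(r)=N^{-1/2}\sum_\nu e^{2\pi\mathrm i\nu r/N}.$$
This equals $\sqrt N$ for $r=0$ and vanishes for $1\leq r\leq N-1=D+1$. Hence $\Pi(u^\circ)=0$, and (\ref{power}) and (\ref{tri}) show that $g$, $Y$ and $Z$ all vanish at $u^\circ$.

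\emph{Step 3: decisions of lower degree.} Consider the compact sets
\begin{align*}
\Sigma&=\{u\in\cP_{D-1}:1\leq\E|u|^2\leq2\},\\
\Sigma_0&=\{u\in\Sigma:\Pi(u)=0,\ Z(u)=0\}.
\end{align*}
On $\Sigma_0$ we have $a_0^2=Z_0=0$, and $a_1$ is purely imaginary. So (\ref{tri}) gives $Y=|a_1|^2/2\geq0$. If also $Y=0$, then $a_1=0$, and (\ref{tri}) gives $a_j=0$ for $j=2,\dots,D-1$ in turn. By (\ref{power}), $\E|U_0|^2=0$, and so $g>0$.

We use the following fact twice. If $\varphi$ and $\chi\geq0$ are continuous on a compact set, and $\varphi>0$ wherever $\chi=0$, then $\varphi+L\chi>0$ everywhere for some $L>0$. This holds because the open sets $\{\varphi+L\chi>0\}$ increase with $L$ and cover the set.

First, there is $L_1$ such that $g+L_1Y>0$ on $\Sigma_0$. Next, let $v_1,\dots,v_{2D-1}$ be the standard basis of $\R^{2D-1}$, and let $v_0=-\sum_{j\geq1}v_j$. The function $\Pi+\max_jv_j^*Z$ is nonnegative on $\Sigma$ and vanishes exactly on $\Sigma_0$. So there is $L_2$ such that the functions
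$$P_j=g+L_1Y+L_2(\Pi+v_j^*Z),\quad j=0,\dots,2D-1,$$
satisfy
\begin{equation}\label{sep}
\max_jP_j(u)>0\quad\text{for all }u\in\Sigma.
\end{equation}
By Step 2, $P_j(u^\circ)=0$ for all $j$.

\emph{Step 4: the optimization problem.} Each $P_j$ is the expectation of a quadratic form in $(x,u)$. Choose $L>0$ so that the symmetric matrices of these forms have operator norm at most $L/4$, and put
$$J_j(u)=P_j(u)+L\,\E(|x|^2+|u|^2),\quad j=0,\dots,2D-1.$$
The block matrices of these $J_j$ are positive definite. We minimize $J_0$ under the $2D$ constraints
$$J_j(u)\leq3L,\ \ j=1,\dots,2D-1,\qquad-\E|u|^2\leq-1.$$
Since $\E|x|^2=2$, the decision $u^\circ$ is feasible with cost $3L$. An optimal $u$ therefore satisfies
$$\tfrac34L\,(2+\E|u|^2)\leq J_0(u)\leq3L,$$
so that $1\leq\E|u|^2\leq2$. It also satisfies
$$P_j(u)\leq L(1-\E|u|^2)\leq0,\quad j=0,\dots,2D-1.$$
By (\ref{sep}), $u\notin\cP_{D-1}$.
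\end{pf}

\section{Computation of Polynomial Team Decisions}
Theorem \ref{main} turns (\ref{prob}) into a finite dimensional quadratic program. The program is not convex, but it still has only $M$ constraints, and this makes it tractable for fixed $M$.

We use the following case of a theorem of Grigoriev and Pasechnik \cite[Theorem 1.2]{gp}. For fixed $k$, given $k$ polynomial equations of degree at most two with rational coefficients, in any number of real variables, one can decide in polynomial time whether there is a solution. If there is, one can compute a solution with real algebraic coordinates in polynomial time.

\begin{thm}\label{comp}
Fix $M$. Suppose that the covariance of $x$, the matrices $C_i,Q_j,S_j,R_j$ and the numbers $\gamma_0,\dots,\gamma_M$ are rational, and that $R_0\succ0$. In time polynomial in the input length, one can decide whether some $u\in\cC$ satisfies
\begin{equation}\label{level}
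J_j(u)\leq\gamma_j,\quad j=0,\dots,M,
\end{equation}
and compute such a decision if there is one.
\end{thm}
\begin{pf}
By Theorem \ref{main}($i$), it is enough to search in $\cP_D$. Let $\theta$ collect the coefficients of $\mu_1,\dots,\mu_N$ in the monomial bases. It has $\sum_im_i\binom{p_i+D}{D}$ entries, which is polynomial in the input length since $D$ is fixed.

Each $J_j$ is a polynomial of degree at most two in $\theta$. Its coefficients are obtained from the data and from Gaussian moments of order at most $2D$. By Wick's formula \cite{janson}, each moment is a sum of a bounded number of products of covariances. So the coefficients are rational and computable in polynomial time.

Now (\ref{level}) is solvable if and only if the $M+1$ equations
$$J_j(\theta)+s_j^2=\gamma_j,\quad j=0,\dots,M,$$
have a real solution $(\theta,s)$, and the quoted theorem applies.
\end{pf}

Bisection on $\gamma_0$ gives exactly feasible decisions with cost as close to the optimum as desired. If $M$ is part of the input, deciding (\ref{level}) is NP-hard. Indeed, with all $C_i=0$ the decisions are constants, and the constraints $u_i^2=1$ and $(\sum_in_iu_i)^2\leq0$ express the partition problem for integers $n_i$.

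\section{Distributed Control with Indefinite Quadratic Constraints}
We now apply Theorem \ref{main} to control over a finite horizon, using the static reduction of Ho and Chu \cite{hochu}. The convex case was treated in this way in \cite{gattami15}.

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\quad k=0,\dots,T-1,$$
with several controllers, each having access to certain linear measurements of the past and present. Collect $x(0)$ and all noise variables in a vector $\bar x$, assumed Gaussian with zero mean. Count each controller at each time as one player, and number the players in causal order. Eliminating the states, we can write the information of player $i$ as
\begin{equation}\label{dyn}
y_i=C_i\bar x+\sum_{l<i}G_{il}u_l.
\end{equation}
We call the structure \emph{partially nested} if, whenever $G_{il}\neq0$, the rows of (\ref{dyn}) defining $y_l$ are among those defining $y_i$.

Any expected quadratic form in the states and controls takes the form (\ref{J}), with $\bar x$ in place of $x$. The condition $R_0\succ0$ holds, for example, if the stage costs are positive definite and the terminal cost is positive semidefinite.

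\begin{thm}\label{dynamic}
Suppose that (\ref{dyn}) is partially nested, that $R_0\succ0$, and that the constraints $J_j\leq\gamma_j$, $j=1,\dots,M$, can be met by square integrable controls. Then there is an optimal control law in which each $u_i$ is a polynomial of degree at most $\max\{1,\lfloor M/2\rfloor\}$ in
$$\check y_i=y_i-\sum_{l<i}G_{il}u_l,$$
a signal that player $i$ can compute from $y_i$. For $M\leq3$, this law is affine in $y_i$.
\end{thm}
\begin{pf}
Take any law $u_i=\kappa_i(y_i)$. We show by induction that $u_i$ is a function of $C_i\bar x$. If $G_{il}\neq0$, then $u_l$ is a function of $C_l\bar x$, which is a subvector of $C_i\bar x$. By (\ref{dyn}), $y_i$ is a function of $C_i\bar x$, and so is $u_i$.

Conversely, given static decisions $\mu_i(C_i\bar x)$, define recursively
$$\kappa_i(y_i)=\mu_i\Big(y_i-\sum_{l<i}G_{il}\kappa_l(y_l)\Big).$$
This is well defined, since $y_l$ is a subvector of $y_i$ when $G_{il}\neq0$. Under this law $\check y_i=C_i\bar x$ and $u_i=\mu_i(C_i\bar x)$.

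The dynamic team and the static team with measurements $C_i\bar x$ thus generate the same pairs $(\bar x,u)$, and Theorem \ref{main} applies. If all $\mu_i$ are affine, the recursion shows that all $\kappa_i$ are affine.
\end{pf}

\section{Conclusions}
We have determined the exact polynomial degree needed for optimality in Gaussian teams with $M$ arbitrary quadratic constraints. It is $\max\{1,\lfloor M/2\rfloor\}$. Affine decisions suffice up to three constraints, and every two further constraints can force one more degree. A single lower bound on the total power, added to convex constraints, already gives the worst case.

Our examples use a number of players that grows with $M$, and the best bound for a fixed number of players remains to be found. The arguments rely on the Gaussian distribution, and they do not address the worst case formulation that is also studied in \cite{gattami15}.

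\appendix[Sums of Quadratic Maps]
The proposition below is a quadratic relative of the colorful Carath\'eodory theorem, with the degrees as colors. Arguing from a nearest point follows B\'ar\'any \cite{barany}; see also \cite{bhk}. Comparing the number of positive directions of a second derivative with the rank of the first is familiar from second order openness conditions \cite{agrachev}. Here each homogeneous summand supplies two directions, which accounts for the factor $1/2$ in (\ref{D}). We minimize the square root of the distance, whose radial concavity gains one more dimension.

Coordinates in $\R^d$ are numbered from zero. For a homogeneous quadratic map $q_k$, we write $q_k(\cdot,\cdot)$ for the symmetric bilinear map with $q_k(v,v)=q_k(v)$.

\begin{prp}\label{maps}
Let $D\geq1$ and $d\leq2D+2$. For $k=0,\dots,D$, let $\cH_k$ be a finite dimensional real vector space, and let $q_k:\cH_k\to\R^d$ be a homogeneous quadratic map whose zeroth coordinate is positive definite. Let $c\in\R^d$, let $\ell:\cH_1\to\R^d$ be linear, and put
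$$F(f)=c+\ell(f_1)+\sum_{k=0}^Dq_k(f_k),\quad f\in\cH=\bigoplus_{k=0}^D\cH_k.$$
Let $t\in\R^d$ have $t_0>0$. Suppose that for every $\lambda$ with $\lambda^*t>0$ there are $e_k\in\cH_k$ such that
\begin{equation}\label{hyp}
\lambda^*q_k(e_k)>0,\quad k=0,\dots,D.
\end{equation}
Then $W=F(\cH)$ and $V=W+\R_+t$ are closed, and the boundary of $V$ is contained in $W$.
\end{prp}
\begin{pf}
Put $G(f,s)=F(f)+st$ on $\cH\times\R_+$. Its zeroth coordinate tends to infinity with $|f|+s$. Hence $W$ and $V$ are closed.

Suppose that $z=G(f',s')$ is a boundary point of $V$ outside $W$. There is then a point $p\notin V$ with $|z-p|<\frac12\dist(z,W)$, and so $|z-p|<\dist(p,W)$. Choose $\delta>0$ with
\begin{equation}\label{delta}
|z-p|^{1/2}+\delta s'<\dist(p,W)^{1/2},
\end{equation}
and define
$$\psi(\zeta)=|\zeta-p|^{1/2},\qquad\Phi(f,s)=\psi(G(f,s))+\delta s.$$
The function $\Phi$ is continuous and tends to infinity with $|f|+s$, so it attains its minimum on $\cH\times\R_+$. By (\ref{delta}), every minimizer has $s>0$.

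\emph{Step 1: choice of minimizer.} Take a minimizer $(f,s)$ for which the set $K=\{k\neq1:f_k\neq0\}$ has the fewest elements. Then the vectors $q_k(f_k)$, $k\in K$, are linearly independent. For otherwise there is a relation $\sum_{k\in K}\rho_kq_k(f_k)=0$, which we can scale so that $\max_k\rho_k=1$. Replacing $f_k$ by $\sqrt{1-\rho_k}\,f_k$ for $k\in K$ leaves $G$ and $s$ unchanged and makes $K$ smaller.

\emph{Step 2: optimality conditions.} Let $\zeta=G(f,s)$. Since $p\notin V$, we have $\zeta\neq p$, and $\psi$ is smooth near $\zeta$. Put $\lambda=-\nabla\psi(\zeta)$ and $\Psi=\nabla^2\psi(\zeta)$. Differentiating twice along the ray from $p$ gives
\begin{equation}\label{neg}
(\zeta-p)^*\Psi(\zeta-p)=-\tfrac14|\zeta-p|^{1/2}<0.
\end{equation}
For $v\in\cH$ and $\sigma\in\R$,
$$G(f+\varepsilon v,s+\varepsilon\sigma)
=\zeta+\varepsilon A(v,\sigma)+\varepsilon^2\sum_kq_k(v_k),$$
where $A$ is the linear map
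$$A(v,\sigma)=\ell(v_1)+2\sum_kq_k(f_k,v_k)+\sigma t.$$
As $s>0$, these variations are admissible for small $\varepsilon$ of both signs. The first and second order conditions for a minimum of $\Phi$ are
\begin{align}
\lambda^*A(v,\sigma)&=\delta\sigma,\label{first}\\
A(v,\sigma)^*\Psi A(v,\sigma)&\geq2\sum_k\lambda^*q_k(v_k).\label{second}
\end{align}
From (\ref{first}) we get $\lambda^*t=\delta>0$, and
\begin{equation}\label{null}
\lambda^*q_k(f_k,v_k)=0\quad\text{for all }k\neq1,\ v_k\in\cH_k.
\end{equation}

\emph{Step 3: counting dimensions.} Choose $e_0,\dots,e_D$ as in (\ref{hyp}), and restrict to the variations
$$v_1=\beta_1e_1,\qquad v_k=\alpha_kf_k+\beta_ke_k\quad(k\neq1).$$
There are $D$ parameters $\alpha_k$, $D+1$ parameters $\beta_k$, and the parameter $\sigma$. So $\Lambda(\alpha,\beta,\sigma)=A(v,\sigma)$ is a linear map from $\R^{2D+2}$ to $\R^d$. By (\ref{second}) and (\ref{null}), its value $\eta=\Lambda(\alpha,\beta,\sigma)$ satisfies
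\begin{equation}\label{key}
\eta^*\Psi\eta\geq2\sum_{k=0}^D\beta_k^2\,\lambda^*q_k(e_k).
\end{equation}
The right side is nonnegative, and it is positive if $\beta\neq0$.

By (\ref{neg}) and (\ref{key}), $\zeta-p$ is not in the range of $\Lambda$. So $\Lambda$ is not surjective.

Next, $f_k\neq0$ for every $k\neq1$. Otherwise, taking $\beta_k=1$ and all other parameters zero would give $\eta=0$, contrary to (\ref{key}). Thus $K$ contains every $k\neq1$.

Finally, suppose that $\Lambda(\alpha,\beta,\sigma)=0$. Then $\beta=0$ by (\ref{key}), and $\sigma=0$ by (\ref{first}). What remains is $\sum_{k\neq1}\alpha_kq_k(f_k)=0$, and Step 1 gives $\alpha=0$. So $\Lambda$ is injective.

A linear map from $\R^{2D+2}$ to $\R^d$ that is injective and not surjective requires $d\geq2D+3$. This contradicts $d\leq2D+2$.
\end{pf}

\end{document}
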